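# Non-monotone density thresholds for rank-one orthogonal iteration in a sparse tensor block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block tensors of order $d$, side $n$ and density $n^{-\gamma}$, with boundedly many balanced and separated clusters, can be clustered for $1<\gamma<d/2$ by deleting the diagonal of a Gram matrix and trimming it. This paper asks whether higher-order orthogonal iteration, started from ordinary singular vectors, can replace these modifications. We study the rank-one iteration followed by exact 2-means, in a signed model with two equal clusters per mode. Its initialization fails once $\gamma>(d+1)/3$. For $d=3$ and $4/3<\gamma<3/2$, outside an explicit sequence of exponents, no number of sweeps beats guessing. For $d\ge6$ and non-integer $\gamma$ between $(d+1)/3$ and $(d-1)/2$, a bounded number of sweeps gives consistency if and only if the fractional part of $\gamma$ is below $1/\lceil\gamma\rceil$. The iteration can therefore succeed at polynomially lower densities than its initialization, and its success is not monotone. For $d=10$ it fails forever at density $n^{-3.9}$ and succeeds at density $n^{-4.1}$.

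## 1 Introduction

### 1.1 Background

A standard way to cluster a multiway array is to compute a low-rank approximation and apply $k$-means to its factors. The approximation is initialized by the higher-order singular value decomposition (HOSVD) [2] and refined by higher-order orthogonal iteration (HOOI) [3].

Consider a block tensor of order $d$ and side $n$ in which a fraction $\rho=n^{-\gamma}$ of the entries is nonzero. Välimaa and Leskelä [13] proved that a bounded number of balanced, separated clusters can be recovered consistently whenever $1<\gamma<d/2$. Low-degree bounds suggest that no efficient method improves this exponent in general [10].

Their algorithm departs from the standard procedure by deleting the diagonal of the Gram matrix and trimming heavy rows. Their evidence that a departure is needed is heuristic and numerical. For $d=3$ they predict that HOSVD stops working at $\gamma=4/3$, and that a HOOI step inherits this exponent from its initialization [13, Section 4]. We ask how much of the gap between HOSVD and the exponent $d/2$ can be closed by iterating.

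### 1.2 Main contributions

We work with a signed two-cluster instance of the model in [13], whose mean has rank one. We analyze rank-one HOOI followed by exact 2-means. Every sweep uses the same data.

First, we prove a lower bound for $d=3$. For $4/3<\gamma<3/2$, apart from an explicit sequence, all iterates are localized and the misclassification rate tends to $1/2$, uniformly in the number of sweeps.

Second, we show that for higher orders the iteration need not inherit the exponent of its initialization. For non-integer $\gamma\in((d+1)/3,(d-1)/2)$ we determine exactly when a bounded number of sweeps succeeds. The successful exponents in this range are those in the intervals
$$\Big(j,\ j+\frac1{j+1}\Big),\qquad j\in\mathbb Z .$$
For large $d$ they come within $3/2$ of $d/2$, whereas HOSVD stops near $d/3$.

Third, just below each integer in this range the iteration fails for all time. Erasing most of the data at random can therefore turn permanent failure into success.

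### 1.3 Related work

The closest result is due to Florescu and Perkins [6]. For an $n\times m$ bipartite block model they located the threshold of the ordinary SVD at density $n^{-2/3}m^{-1/3}$, up to logarithms. They proved localization below it and proposed diagonal deletion. Taking $m=n^{d-1}$ gives the exponent $(d+1)/3$, so Proposition 3.2 below is a version of their result. Our theorems concern what the iteration does afterwards.

Under Gaussian noise, Zhang and Xia [15] and Donoho and Feldman [4] show that iteration sharpens an informative spectral initialization. Han, Luo, Wang and Zhang [7] use one HOOI step for clustering. Power iteration from a random start is analyzed in [12, 14]. For sparse data, Ke, Shi and Xia [9] and Lei and Lin [11] remove the diagonal, and [9] also regularizes the iterates. These works do not follow the unmodified iteration from a localized start.

Our uniform estimates are polylogarithmic forms of the Kahn–Szemerédi discrepancy argument [5]. Sharp norm bounds for sparse tensors are given by Zhou and Zhu [16].

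### 1.4 Organization

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. Section 5 contains the proofs. The probabilistic lemmas are proved in Appendices A and B.

## 2 Tensor block model

### 2.1 Notation

Positions of a tensor are written $e=(e_1,\dots,e_d)\in[n]^d$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_H$ and $\mathbf 1_j$ are indicator vectors. The Euclidean norm is $\|\cdot\|$. Absolute values and inequalities between vectors are entrywise. The fractional part of $\gamma$ is $\{\gamma\}$. Given vectors $v_l$ for $l\ne k$, the contraction $\mathcal Y_k[v]\in\mathbb R^n$ is
$$\mathcal Y_k[v](j)=\sum_{e:\,e_k=j}\mathcal Y_e\prod_{l\ne k}v_l(e_l).$$

We write $a\preceq b$ if $a\le(\log n)^Cb$ for a constant $C$ and all large $n$. A quantity is *negligible* compared with $b$ if its ratio to $b$ decays faster than every power of $1/\log n$. *Almost all* means all but a negligible fraction. The abbreviation whp means with probability tending to one.

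### 2.2 Statistical model

Fix $d\ge3$, $\theta\in(0,1]$ and $\gamma\in(1,d/2)$, and put $\rho=n^{-\gamma}$. Each mode has a membership vector $x_k\in\{\pm1\}^n$ with two equal clusters. The data are
$$\mathcal Y_e=\xi_e\,\varepsilon_e\prod_{k=1}^d x_k(e_k),\tag{2.1}$$
where $\xi_e\sim\operatorname{Ber}(\rho)$, the signs $\varepsilon_e$ have mean $\theta$, and all these variables are independent.

This is an integer-valued tensor block model with sub-Poisson entries. By [13, Theorem 3.1], the hollow and trimmed algorithm is weakly consistent for every $\gamma\in(1,d/2)$. Aggregating over any mode produces a tensor with mean zero.

We use the scales
$$p=n\rho,\qquad s=n^{d-1}\rho,\qquad \Delta=ps=n^{d-2\gamma},\qquad \beta=\Delta/\sqrt s=n^{(d+1-3\gamma)/2}.$$
Here $p$ and $s$ are the expected numbers of nonzero entries in a fiber and in a slice. The misclassification rate is the fraction of wrongly labeled indices, minimized over the two labelings.

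## 3 Main results

### 3.1 Algorithm

**Algorithm 1 (rank-one HOOI clustering).**

1. For each $k$, let $u_k$ be a leading unit left singular vector of the mode-$k$ matricization of $\mathcal Y$.
2. Repeat the following *sweep*. For $k=1,\dots,d$ in turn, compute $y=\mathcal Y_k[u]$ and, if $y\ne0$, replace $u_k$ by $y/\|y\|$.
3. Cluster the entries of each $u_k$ by exact 2-means.

Let $u_k^t$ be the mode-$k$ vector after $t$ sweeps. Its *overlap* is $|\langle u_k^t,x_k\rangle|/\sqrt n$. A unit vector $u$ is *$c$-localized* if $\|u\|_1\le n^{1/2-c}$. Such a vector has overlap at most $n^{-c}$.

**Lemma 3.1.** *If the overlap tends to one, the misclassification rate in Step 3 tends to zero. If the vector is $c$-localized for a fixed $c>0$, the rate is at least $1/2-n^{-c}$ for large $n$.*

**Proposition 3.2 (Initialization).** *If $\gamma<(d+1)/3$, the infimum of the overlaps over all $k$ and $t\ge0$ tends to one in probability. If $\gamma>(d+1)/3$, then whp $\|u_k^0\|_1\le2$ for all $k$.*

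### 3.2 A lower bound for order three

**Theorem 3.3.** *Let $d=3$ and $4/3<\gamma<3/2$, and assume $\gamma\ne\frac{3j+1}{2j+1}$ for every integer $j\ge2$. There is $c>0$ such that whp $u_k^t$ is $c$-localized for all $k$ and all $t\ge0$.*

### 3.3 Higher orders

**Theorem 3.4.** *Let $d\ge6$, and let $\gamma$ be a non-integer with $\frac{d+1}3<\gamma<\frac{d-1}2$.*

1. *If $\{\gamma\}<1/\lceil\gamma\rceil$, there is $T=T(d,\gamma)$ such that the infimum of the overlaps over all $k$ and $t\ge T$ tends to one in probability.*
2. *If $\{\gamma\}\ge1/\lceil\gamma\rceil$, there is $c>0$ such that, for every fixed $T$, whp $u_k^t$ is $c$-localized for all $k$ and $t\le T$.*
3. *If $\{\gamma\}\ge1-2/(d-1)$, there is $c>0$ such that whp $u_k^t$ is $c$-localized for all $k$ and all $t\ge0$.*

**Example 3.1.** For $d=10$ the results read as follows. The data become sparser down the table.

| Exponent | Algorithm 1 |
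|---|---|
| $1<\gamma<11/3$ | consistent from the start |
| $11/3<\gamma<34/9$ | fails after any bounded number of sweeps |
| $34/9\le\gamma<4$ | fails after any number of sweeps |
| $4<\gamma<21/5$ | consistent after boundedly many sweeps |
| $21/5\le\gamma<9/2$ | fails after any bounded number of sweeps |

A sample with $\gamma=3.9$ becomes a sample with $\gamma=4.1$ if each entry is kept with probability $n^{-0.2}$.

The mechanism is as follows. Each initial vector is a spike at the heaviest slice plus a faint copy of $x_k$. The first $q=\lceil\gamma\rceil$ updates select the subtensor in which the last $d-q$ indices sit at their spikes. This subtensor has about $h=\rho n^q$ nonzero entries. In the next update, those entries give the spike a mass of order $h$. Other combinations of their coordinates give the signal a mass of order $ph^q$. The signal wins when $ph^{q-1}\gg1$, which is the condition $\{\gamma\}<1/q$.

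## 4 Discussion

**One-step methods.** At rank one, the mode-one factor computed by the method of [7] is $u_1^1$. This vector is localized under the assumptions of either theorem (see Lemma 5.6). In these ranges, the expectation in [13] about a single step is therefore correct for model (2.1). The gain in Theorem 3.4(1) comes from later updates.

**Rounding.** The negative results concern overlap and exact 2-means. They do not say that a localized vector contains no information. Indeed, the proof of Theorem 3.4(1) starts from the correct signs of its small entries.

**Cases not settled.** The experiments in [13] use nonnegative cores of rank two, which our theorems do not cover. For $d\ge4$ we do not treat exponents that exceed $(d+1)/3$ and are at least $(d-1)/2$. We also leave open the exceptional exponents in both theorems, and whether Theorem 3.4(2) holds for all time.

## 5 Proofs

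Multiplying slices by the signs $x_k(j)$ commutes with Steps 1 and 2 and preserves overlaps and norms. Except in the proof of Lemma 3.1, we may therefore take $x_k=\mathbf 1$. Rescaling an iterate only rescales later iterates, so we normalize them as convenient. Constants may depend on $d,\gamma,\theta$, and on the number of sweeps when this is fixed.

### 5.1 Uniform estimates

Say that $v$ has *width* $\kappa\in[1,n]$ if $\|v\|_1\preceq1$ and $\|v\|_\infty\preceq1/\kappa$.

**Lemma 5.1.** *Whp, every subtensor obtained by fixing all but $a$ coordinates has $\preceq1+\rho n^a$ nonzero entries. If $a>\gamma$, their number is $(1+o(1))\rho n^a$ and their sum is $(\theta+o(1))\rho n^a$, uniformly.*

**Lemma 5.2.** *Whp the following hold for all $k$ and all vectors $v_l$, $l\neq k$, with $y=\mathcal Y_k[v]$.*

*(i) If the $v_l$ are unit vectors, then, for a deterministic $\nu\preceq\sqrt{1+np}$,*
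$$\Big\|y-\theta\rho\prod_l\langle v_l,\mathbf 1\rangle\,\mathbf 1\Big\|\preceq1,\qquad \|y\|_1\le p\prod_l\|v_l\|_1+\nu .$$

*(ii) If $v_l$ has width $\kappa_l$ and $\tau=\max_l\kappa_l/\prod_l\kappa_l$, then*
$$\|y\|_\infty\preceq\rho+\tau,\qquad\|y\|_1\preceq p+\tau,\qquad\Big|\langle y,\mathbf 1\rangle-\theta p\prod_l\langle v_l,\mathbf 1\rangle\Big|\preceq\sqrt{p\tau}+\tau .$$

Both lemmas are proved in Appendix A. Since they are uniform, they apply to vectors that depend on the data. They yield two regions that the iteration never leaves.

**Lemma 5.3.** *On the event of Lemma 5.2, the following hold.*

*(i) If all current overlaps are $\succeq1$, every later output has overlap $1-o(1)$, uniformly in time.*

*(ii) Suppose an update has unit inputs of $\ell_1$ norm at most $B$ and satisfies $\|y\|\ge f>0$, where*
$$pB^{d-1}+\nu\le fB.\tag{5.1}$$
*Then this and all later unit outputs have $\ell_1$ norm at most $B$.*

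*Proof.* (i) The signal term in Lemma 5.2(i) has norm $\theta\sqrt\Delta$ times the product of the input overlaps. This is at least a positive power of $n$, while the error is $\preceq1$. Induction gives the claim.

(ii) After an update, $\langle\mathcal Y,u_1\otimes\dots\otimes u_d\rangle=\|y\|$. The next update maximizes this form over one unit vector, so $\|y\|$ never decreases. By induction, every output has $\ell_1$ norm at most $(pB^{d-1}+\nu)/f\le B$. ∎

### 5.2 Hubs and patterns

Let $N_k(j)$ count the nonzero entries with $e_k=j$. The mode-$k$ Gram matrix is $\operatorname{diag}(N_k)+A_k$, where $A_k$ has zero diagonal. The *hub* $o_k$ is the smallest maximizer of $N_k$. An index $j$ is *ordinary* if $|N_k(j)-s|\le\sqrt s\log^{1/4}n$.

**Lemma 5.4.** *Let $\gamma>(d+1)/3$. Whp, after scaling so that $u_k^0(o_k)=1$,*
$$u_k^0=\sum_{a\ge0}(R_kA_k)^a\mathbf 1_{o_k},\qquad\|(R_kA_k)^a\mathbf 1_{o_k}\|_1\le(4\beta\log n)^a.\tag{5.2}$$
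*Here $R_k$ is diagonal, vanishes at $o_k$, and satisfies $s^{-1/2}\preceq R_k(j,j)\preceq s^{-1/2}$ elsewhere.*

*If also $\gamma<(d-1)/2$, then $0<u_k^0(j)\preceq\beta/n$ for $j\ne o_k$. Moreover, $u_k^0(j)=(1+o(1))\epsilon_k$ uniformly over ordinary $j$, for a number $\epsilon_k\succeq\beta/n$.*

A *pattern* is a finite $d$-partite $d$-uniform hypergraph with at most one marked vertex in each part. A *copy* places each part injectively in the corresponding mode, sending marked vertices to hubs and edges to nonzero entries. A pattern with $v$ unmarked vertices and $m$ edges has *exponent* $v-\gamma m$.

**Lemma 5.5.** *A fixed pattern of exponent $\alpha$ has whp at most $n^\alpha\log n$ copies, hence none if $\alpha<0$. The number of copies with a non-ordinary unmarked vertex is whp negligible compared with $n^\alpha$.*

These two lemmas are proved in Appendix B.

### 5.3 Proofs of Lemma 3.1 and Proposition 3.2

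*Proof of Lemma 3.1.* If the overlap tends to one, the true partition has 2-means cost $o(1)$. The optimal two-valued approximation of $u$ is then within $o(1)$ of $\pm x_k/\sqrt n$. This proves the first claim.

In general, the cost of a partition is $1-\sum_C\langle u,\mathbf 1_C\rangle^2/|C|$. If $u$ is $c$-localized and both parts have size at least $n^{1-c}$, the sum is at most $n^{-c}$. On the other hand, we may assume that the positive entries $u_1^*\ge u_2^*\ge\cdots$ have squared norm at least $1/2$. Then some $a$ satisfies $a(u_a^*)^2\ge1/(2+2\log n)$. Separating the largest $a$ entries makes the sum at least this large. Thus an optimal partition has a part of size below $n^{1-c}$. ∎

*Proof of Proposition 3.2.* The second claim follows from (5.2).

For the first, we use [13, Theorem 6.4]. It concerns an $n\times m$ integer matrix $X$ with independent entries whose sub-Poisson variance proxies and absolute means are at most $\rho$, where $m\rho\ge8\log(en)$ and $n\rho\le m^{-\epsilon}$. It states that whp the hollow Gram matrix is within $O(\sqrt{nm}\rho+m\rho^2)$ of $\mathbb EX\,\mathbb EX^\top$ in spectral norm, after removing the indices whose row sums in the hollow Gram matrix of $|X|$ exceed $4nm\rho^2$.

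By (B.2), no index is removed here. With (B.1), the full Gram matrix is therefore within $O(\sqrt{s\log n}+\sqrt\Delta+\Delta/n)=o(\Delta)$ of $sI+\theta^2\Delta\mathbf 1\mathbf 1^\top/n$. The initial overlaps tend to one, and Lemma 5.3(i) applies. ∎

### 5.4 Proof of Theorem 3.3

We show that the second update satisfies (5.1). Put
$$\delta=3-2\gamma,\qquad\sigma=\lceil(\gamma-1)/\delta\rceil,\qquad h=p\Delta^\sigma=n^\eta .$$
The assumptions give $0<\eta<\delta$ and $\sigma\delta<1$.

**Routes.** A *mode-2 step* from $j$ to $j'\ne j$ is a pair of nonzero entries $(i,j,k),(i,j',k)$. Mode-3 steps are defined likewise. A *route* consists of a walk of mode-2 steps from $o_2$ to some $j$, a walk of mode-3 steps from $o_3$ to some $k$, and a nonzero *final entry* $(i,j,k)$. Its *root* is $i$, and its *length* is its total number of steps.

Let $T_\ell(i)$ count the routes of length $\ell$ with root $i$. We claim that for each fixed $\ell$, whp,
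$$\sum_iT_\ell(i)\preceq p\Delta^\ell,\qquad\sum_iT_\ell(i)^2\preceq h\Delta^{2(\ell-\sigma)}.\tag{5.3}$$
In particular, no route is shorter than $\sigma$.

Routes of length $\ell$ give boundedly many patterns, with boundedly many routes per copy. Build such a pattern from the marked vertices $o_2,o_3$, one step at a time. There are three kinds of steps.

- A *fresh* step adds two edges and three vertices, and raises the exponent by $\delta$.
- An *old* step adds nothing.
- Any other step is *costly*. It adds two edges and at most two vertices, or one edge and at most one vertex. It lowers the exponent by at least $\gamma-1$.

A new final entry also lowers the exponent by at least $\gamma-1$. If no step is costly, the two walks stay in different components, so the final entry is new. In every case the exponent is at most $\ell\delta-(\gamma-1)$. Lemma 5.5 gives the first bound in (5.3).

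For the second bound, let $H$ be the pattern of one route, and add another route of length $\ell$ with the same root. If it has a costly step, the exponent rises by at most $(\ell-1)\delta-(\gamma-1)$. If its final entry is new, the exponent rises by at most $\ell\delta-\gamma$. Both amounts are strictly less than $(\ell-\sigma)\delta$.

Otherwise its final entry belongs to $H$, because fresh entries have new first coordinates. Its fresh steps form trees attached to $H$ at single vertices. Deleting the excursions into these trees leaves a route in $H$, which has length at least $\sigma$. There are thus at most $\ell-\sigma$ fresh steps. This proves (5.3).

**Good routes.** Call a route *simple* if it consists of $\sigma$ fresh mode-2 steps and a final entry $(i,j,o_3)$ with $i$ new. With fixed indices in place of the hubs, the number $X$ of simple routes has mean $(1+o(1))h$.

Every subpattern spanned by a nonempty set of edges has positive exponent. For the whole pattern this exponent is $\eta$. In a proper subpattern, each component contains at most one marked vertex. It can be grown from that vertex, or from any vertex if none is marked, by increments $\delta$ and $2-\gamma$.

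Janson's inequality [8, Theorem 2.14] gives $\mathbb P(X\le\mathbb EX/2)\le\exp(-(\mathbb EX)^2/(8D))$, where $D$ sums the joint probabilities of ordered pairs sharing an entry. The positive exponents give $D\le n^{-c}(\mathbb EX)^2$. A union bound over the possible hubs shows that whp there are at least $h/3$ simple routes.

Call a simple route *good* if no other route of length $\sigma$ has its root, and its final entry is the only nonzero entry of its mode-1 fiber. A second route with the same root either lowers the exponent strictly, or lies inside the first route and equals it. A second entry in the fiber also lowers the exponent. By Lemma 5.5, almost all simple routes are good. Distinct good routes have distinct $i$ and distinct $j$.

**The first two updates.** Let $b=s^{\sigma/2}\mathcal Y_1[u_2^0,u_3^0]$. By (5.2), $b(i)$ is a sum over the routes with root $i$. A route of fixed length $\ell$ contributes $\preceq s^{(\sigma-\ell)/2}$ in absolute value, and a simple route contributes $\succeq1$.

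By (5.3), the part of $b$ from length $\ell\ge\sigma$ has $\ell_1$ norm $\preceq h\beta^{\ell-\sigma}$ and Euclidean norm $\preceq\sqrt h\beta^{\ell-\sigma}$. Every fiber has $\preceq1$ nonzero entries, so
$$\|\mathcal Y_k[v,w]\|_1\preceq\|v\|_1\|w\|_1.\tag{5.4}$$
By (5.2) and (5.4), all lengths beyond a sufficiently large constant together contribute at most $\beta$ in $\ell_1$ norm. Hence $\|b\|_1\preceq h$ and $\|b\|\preceq\sqrt h$, and $|b(i)|\succeq1$ at almost all good roots.

Now let $y=\mathcal Y_2[b,u_3^0]$. Replacing $u_3^0$ by $\mathbf 1_{o_3}$ changes $y$ by $\preceq\beta h$ in $\ell_1$ norm, by (5.4). After this replacement, $y(j)=\pm b(i)$ for every good final entry $(i,j,o_3)$. Therefore $\|y\|\succeq\sqrt h$.

With unit inputs, the second update thus has $\|y\|\succeq1$, and its inputs have $\ell_1$ norm $\preceq\sqrt h\le\sqrt s$. Here $\nu\preceq\sqrt s$. Take $B=n^\epsilon\sqrt s$ with $\epsilon>0$ small. Since $\gamma>4/3$,
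$$pB^2=n^{2\epsilon}\beta\sqrt s\le\sqrt s,$$
so (5.1) holds. Finally, $B/\sqrt n=n^\epsilon\sqrt p$ is a negative power of $n$. Lemma 5.3(ii) completes the proof. ∎

### 5.5 Proof of Theorem 3.4

Put
$$q=\lceil\gamma\rceil,\qquad h=\rho n^q=n^{1-\{\gamma\}},\qquad g=ph^{q-1}=h(h/n)^{q-1}=n^{1-q\{\gamma\}}.$$
Then $3\le q\le d/2$, $g<h$ and $\rho h^q=gh/n$. Call modes $1,\dots,q$ *free* and the other modes *pinned*.

#### 5.5.1 The first $q$ updates

Let $J(e)=\{l:e_l\ne o_l\}$. By Lemma 5.5, no nonzero entry has $|J(e)|<q$. Let $\mathcal E$ be the set of nonzero entries with $|J(e)|=q$. By Lemma 5.1, each $q$-set $J$ occurs for $(1+o(1))h$ of them, and these have sum $(\theta+o(1))h$. Each non-hub index belongs to $\preceq1$ entries of $\mathcal E$.

Call $e\in\mathcal E$ *clean* if its non-hub coordinates are ordinary and belong to no other entry of $\mathcal E$. Two entries of $\mathcal E$ sharing a non-hub index form a pattern of exponent at most $2q-1-2\gamma<q-\gamma$. By Lemma 5.5, almost all entries of $\mathcal E$ are clean.

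For $k\le q$ define
$$\mathcal E_k=\{e\in\mathcal E:[k]\subseteq J(e)\},\qquad H_k=\{e_k:e\in\mathcal E_k\},\qquad w_k=\mathbf 1_{H_k}+\tfrac hn\mathbf 1 .$$
The set $\mathcal M=\mathcal E_q$ consists of all nonzero entries whose pinned coordinates are hubs. Put $\chi_1(e)=\mathcal Y_e$, and $\chi_k(e)=1$ for $2\le k\le q$.

**Lemma 5.6.** *After rescaling, each $u_k^1$ with $k\le q$ satisfies $|u_k^1|\preceq w_k$ and $\langle u_k^1,\mathbf 1\rangle\succeq h$. Moreover, $u_k^1(e_k)=\chi_k(e)+o(1)$ for almost all $e\in\mathcal M$.*

*Proof.* Use induction on $k$, scaling the $k$th output by $(n/\beta)^{q-k}$. Let a nonzero entry have $\ell$ non-hub coordinates in the modes above $k$. Then $\ell\ge q-k$, with equality exactly on $\mathcal E_k$. By Lemma 5.4, its contribution is $\preceq(\beta/n)^{\ell-q+k}$ in absolute value.

For $\ell>q-k$, Lemma 5.1 gives $O(\rho n^{k-1+\ell})$ such entries with any given $e_k$. Together they contribute $\preceq\beta h/n$ to each coordinate. The entries of $\mathcal E_k$ contribute $\preceq\mathbf 1_{H_k}$. This proves the upper bound.

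At a clean $e\in\mathcal E_k$, the same induction gives
$$u_k^1(e_k)=(1+o(1))\,a_{k,J(e)}\chi_k(e),\qquad a_{k,J}=\prod_{l<k}a_{l,J}\prod_{l\in J,\ l>k}\frac{n\epsilon_l}\beta .$$
Here $1\preceq a_{k,J}\preceq1$. Summing separately over each $J$ gives $\langle u_k^1,\mathbf 1\rangle\succeq h$, because all other contributions are negligible compared with $h$. Finally, divide by $a_{k,[q]}$. ∎

#### 5.5.2 Decomposing later updates

For pinned $l$ write $u_l=u_l(o_l)\mathbf 1_{o_l}+b_l$. Expanding an update of mode $k$ gives
$$y=y^{\mathcal M}+y^{\rm side}+y^{\rm mix}.$$
Here $y^{\mathcal M}$ is the contribution of $\mathcal M$, and $y^{\rm mix}$ collects the terms containing at least one $b_l$. The part $y^{\rm side}$ occurs only for pinned $k$. It comes from the entries whose only non-hub pinned coordinate is $e_k$.

Call the current vectors *matched* if:

- $u_l(o_l)=1+o(1)$ for pinned $l$;
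- for free $l$, $\|u_l\|_\infty\preceq1$ and $u_l(e_l)=\chi_l(e)+o(1)$ for almost all $e\in\mathcal M$.

They are matched after the first $q$ updates. For matched vectors, summing over clean entries gives
$$y^{\mathcal M}=(1+o(1))\,h\,\mathbf 1_{o_k}\qquad(k\text{ pinned}),\tag{5.5}$$
$$y^{\mathcal M}(e_k)=\chi_k(e)+o(1)\text{ for almost all }e\in\mathcal M,\qquad\langle y^{\mathcal M},\mathbf 1\rangle\ge\theta h/2\qquad(k\text{ free}).\tag{5.6}$$

We also use Bernstein's inequality conditionally. If weights $a_e\ge0$ on a fixed set $P$ of positions depend only on entries outside $P$, then
$$\sum_{e\in P}|\mathcal Y_e|a_e\preceq\rho\sum_{e\in P}a_e+\max_{e\in P}a_e\tag{5.7}$$
with failure probability below any prescribed power of $1/n$. We apply this to finitely many weight formulas, for every output index and every possible tuple of hubs. By a union bound, the hubs may be treated as fixed in these applications.

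For pinned $k$, set $c_k(o_k)=0$. For $j\ne o_k$, let $c_k(j)$ be the sum of $|\mathcal Y_e|\prod_{l\le q}w_l(e_l)$ over the positions with $e_k=j$ and all other pinned coordinates at hubs. The $w_l$ depend only on positions with $|J(e)|=q$. Counting the entries of $\mathcal E$ separately and applying (5.7) to the rest gives
$$\|c_k\|_\infty\preceq1+gh/n,\qquad\|c_k\|_1\preceq(1+g)h.\tag{5.8}$$

#### 5.5.3 Proof of part 2

Here $g\le1$. We show that the following properties persist for any fixed number of updates:

- the vectors are matched;
- for free $l$, $|u_l|\preceq w_l+r_l$ for some $r_l\ge0$ with $\|r_l\|_1\le1$;
- for pinned $l$, $b_l$ has width $h$.

They hold after the first $q$ updates. They imply that $u_l/h$ has width $h$ for free $l$.

In a free update, each mixed term has at least $q$ inputs of width $h$ after this scaling. Lemma 5.2(ii) gives
$$\|y^{\rm mix}\|_1\preceq h^{q-1}(p+h^{1-q})=g+1 .$$
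Also $|y^{\mathcal M}|\preceq\mathbf 1_{H_k}$. By (5.6), the choice $u_k=y$ preserves the properties.

In a pinned update, Lemma 5.2(ii) gives
$$\|y^{\rm mix}\|_\infty\preceq h^q(\rho+h^{-q})\preceq1,\qquad\|y\|_1\preceq h^q(p+h^{1-q})\preceq h.$$
Fixing all pinned coordinates and one free coordinate leaves $\preceq1$ nonzero entries. Hence $|y^{\rm side}(j)|\preceq c_k(j)+\sum_l\|r_l\|_1\preceq1$. By (5.5), the choice $u_k=y/h$ preserves the properties.

Thus all these iterates satisfy $\|u_l\|_1/\|u_l\|\preceq\sqrt h$. After normalization they are $c$-localized for any $c<\{\gamma\}/2$. ∎

#### 5.5.4 Proof of part 3

Normalize the inputs of the $q$th update to unit length. By Lemmas 5.4 and 5.6, they have $\ell_1$ norm $\preceq\sqrt h$, and $\|y\|\succeq h^{-(q-2)/2}$. Since $\gamma>2$, we have $\nu\preceq1$.

Take $B=n^\epsilon h^{(q-2)/2}$. The assumption gives $h^{(d-1)/2}\le n$. For small $\epsilon>0$ it follows that
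$$pB^{d-1}\le n^{q-1-\gamma+\epsilon(d-1)}\le1 .$$
So (5.1) holds. Moreover $B\le n^{(\gamma-1)/(d-1)}$, and this exponent is below $1/2$. Lemma 5.3(ii) proves the claim. ∎

#### 5.5.5 Proof of part 1

Now $g$ is a positive power of $n$, and $h>n^{2/3}$. We first spread out the pinned modes while keeping the free modes under control.

Attach a number $G_l$ to each pinned mode, initially equal to $1$. When pinned mode $k$ is updated, set
$$G'=g\prod_{l>q,\ l\ne k}G_l,\qquad G_k\leftarrow\min(G',h).$$
These numbers are deterministic powers of $n$. Each new value equals $h$ or is at least $g$ times the value produced just before it. Thus $\Gamma=\prod_{l>q}G_l$ never decreases, and all $G_l$ equal $h$ after boundedly many sweeps.

For free $l$ put $W_l=w_l$ and $m_l=h$. For pinned $l$ put
$$W_l=\mathbf 1_{o_l}+\mathbb I\{G_l>1\}\frac{c_l}h+\frac{G_l}n\mathbf 1,\qquad m_l=G_l .$$
We claim that, with suitable scaling,
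$$|u_l|\preceq W_l,\qquad\langle u_l,\mathbf 1\rangle\succeq m_l,\tag{5.9}$$
and that the vectors are matched as long as $g\Gamma\le h$. We also claim that, once a free mode has been updated twice, $H_l$ may be replaced in its bound by $\{e_l:e\in\mathcal M\}$. The claims hold after the first $q$ updates.

By (5.8), $\|W_l\|_1\preceq m_l$. For pinned $l$ and $j\ne o_l$, we have $W_l(j)\preceq1/h+G_l/n$, so $b_l/G_l$ has width $h$. When updating mode $k$, put
$$\mu=\frac1h+\max_{l>q,\ l\ne k}\frac{G_l}n .$$
Let $\mathcal D$ be the set of positions that have $|J(e)|\le q$ or at most one non-hub pinned coordinate. All $W_l$ depend only on the entries in $\mathcal D$.

**Pinned update.** Apply Lemma 5.2(ii) to the inputs $u_l/m_l$, using width $h$ in free modes and width $1$ in pinned modes. Then $\tau=h^{1-q}=p/g$, so the error in the sum is negligible and
$$\langle y,\mathbf 1\rangle\succeq hG'.$$

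For the upper bound, $|y^{\mathcal M}|\preceq h\mathbf 1_{o_k}$ and $|y^{\rm side}|\preceq c_k$. At $j\ne o_k$, the entries in $\mathcal D$ that contribute to $y^{\rm mix}(j)$ belong to $\mathcal E$. There are $\preceq1$ of them, each of weight $\preceq\mu$. Applying (5.7) outside $\mathcal D$, and using $h^2\ge n$, gives
$$|y^{\rm mix}(j)|\preceq hG'/n+\mu\preceq hG'/n .$$
At the hub, Lemma 5.2(ii) with $\tau\le h^{-q}$ gives $|y^{\rm mix}(o_k)|\preceq(h/n+1/g)G'$, which is negligible compared with $G'$.

Hence $u_k=y/\max(h,G')$ satisfies (5.9). If $g\Gamma\le h$ after the update, then $G'<h$, and (5.5) shows that the vectors remain matched.

**Free update.** This takes place in the second sweep or later, so all $G_l\ge g$. Each mixed term has $\tau\le p/g$. By Lemma 5.2(ii), up to an error negligible compared with $g\Gamma$,
$$\langle y^{\rm mix},\mathbf 1\rangle=\theta p\prod_{l\le q,\ l\ne k}\langle u_l,\mathbf 1\rangle\Big(\prod_{l>q}\langle u_l,\mathbf 1\rangle-\prod_{l>q}u_l(o_l)\Big)\succeq g\Gamma.\tag{5.10}$$

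To bound $y^{\rm mix}(j)$, first consider the positions outside $\mathcal D$. By (5.7), they contribute $\preceq g\Gamma/n+\mu$.

Inside $\mathcal D$, the product of the pinned weights is $\preceq\mu$. It remains to sum the products of the free weights over the nonzero entries. This sum is $\preceq g$ in each of three cases.

- Suppose $|J(e)|>q$. Exactly one pinned coordinate is off its hub, and (5.7) applies with mean $O(n\rho h^{q-1})=O(g)$.
- Suppose $|J(e)|=q$ and $j\ne o_k$. There are $\preceq1$ such entries.
- Suppose $|J(e)|=q$ and $j=o_k$. For $l<k$, use the bounds defined by $\mathcal M$. For $k<l\le q$, use those defined by $\mathcal E_l$. All these bounds depend only on positions with $e_k\ne o_k$, and equal $h/n$ at hubs. So (5.7) applies with mean $O(h(h/n)^{q-1})=O(g)$.

Consequently
$$\|y^{\rm mix}\|_\infty\preceq g\Gamma/n+g/h\preceq\max(h,g\Gamma)/n.\tag{5.11}$$
For the last inequality, either $g\le h^2/n$, or else $\Gamma\ge g>h^2/n\ge n/h$.

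The vector $y^{\mathcal M}$ has entries $\preceq1$ in absolute value and is supported on $\{e_k:e\in\mathcal M\}$. If $g\Gamma>h$, its sum is negligible compared with (5.10). If $g\Gamma\le h$, its sum is at least $\theta h/2$ by (5.6), and (5.11) shows that the vectors remain matched. In both cases $u_k=hy/\max(h,g\Gamma)$ has the claimed properties.

**Conclusion.** Call a vector *$\kappa$-spread* if some multiple of it has width $\kappa$ and sum $\succeq1$. Once all $G_l$ equal $h$, all $d$ vectors are $h$-spread by (5.9).

If the inputs of an update are $\kappa$-spread with $\kappa\ge h$, then
$$p/\tau=p\kappa^{d-2}\ge g\kappa,$$
because $d-3\ge q-1$. By Lemma 5.2(ii), the output is $\min(n,g\kappa)$-spread. After boundedly many further sweeps, all vectors are $n$-spread and so have overlap $\succeq1$. Lemma 5.3(i) completes the proof. ∎

## Appendix A: Proofs of Lemmas 5.1 and 5.2

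Lemma 5.1 follows from Bernstein's inequality and a union bound over the polynomially many subtensors.

For Lemma 5.2, let $Z$ be the multilinear form of either $\mathcal Y-\mathbb E\mathcal Y$ or $|\mathcal Y|-\mathbb E|\mathcal Y|$. Take $v_l\in\{0,\pm1\}^n$ with support sizes $a_l\ge1$, and put $a=\max_la_l$. At most $(2n+1)^{da}$ such tuples have a given $a$. Bernstein's inequality and a union bound give, whp for all tuples,
$$|Z(v_1,\dots,v_d)|\preceq\Big(\rho a\prod_la_l\Big)^{1/2}+a.\tag{A.1}$$
If $v_k=\mathbf 1$ is fixed, the same argument allows $a=\max_{l\ne k}a_l$.

**Part (ii).** For integer $\kappa$, the set $\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/\kappa\}$ is the convex hull of the vectors in $\{0,\pm1/\kappa\}^n$ with $\kappa$ nonzero entries. Rounding the widths down costs only constants. By multilinearity, (A.1) with a coordinate vector in mode $k$ gives the bound on $\|y\|_\infty$. With $\mathbf 1$ in mode $k$ it gives the bound on $\langle y,\mathbf 1\rangle$. Applying the latter estimate to $|\mathcal Y|$ and the $|v_l|$ bounds $\|y\|_1$.

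**Part (i).** Put $P=\prod_la_l$. Counting fibers along a mode of largest support gives $|Z|\preceq P/a$, by Lemma 5.1. Combined with (A.1) and $\rho a\le1$, this yields
$$|Z|\preceq\sqrt P+\min(a,P/a)\le2\sqrt P .$$
If $v_k=\mathbf 1$, put $P=\prod_{l\ne k}a_l$ and $a=\max_{l\ne k}a_l$. Counting two-dimensional subtensors gives $|Z|\preceq(1+np)P/a$. In the same way we obtain $|Z|\preceq\sqrt{(1+np)P}$.

Finally, let a unit vector have ordered absolute entries $v_1^*\ge\dots\ge v_n^*$, and set $v_{n+1}^*=0$. It is a combination of unit-normalized vectors from $\{0,\pm1\}^n$ with coefficients $\sqrt a\,(v_a^*-v_{a+1}^*)$. These coefficients sum to at most $\sum_av_a^*/\sqrt a\le\sqrt{1+\log n}$.

So $|Z|\preceq1$ on unit vectors, and $|Z|\preceq\sqrt{1+np}$ when one argument is replaced by $\mathbf 1$. The first estimate, for $\mathcal Y$, and the second, for $|\mathcal Y|$, prove part (i). ∎

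## Appendix B: Proofs of Lemmas 5.4 and 5.5

**Slice counts.** Fix a mode and omit it from the notation. The $N(j)$ are independent binomial variables whose mean $s$ is a positive power of $n$. Whp,
$$\max_j|N(j)-s|\le2\sqrt{s\log n},\qquad N(o)\ge s+\sqrt{s\log n},\qquad N(o)-\max_{j\ne o}N(j)\ge\frac{\sqrt s}{\log n}.\tag{B.1}$$
The first bound is Bernstein's inequality. The others are the usual estimates for extreme degrees [1, Chapter 3], obtained as follows.

Choose $t$ with $n\mathbb P(N(j)\ge t)\asymp\log\log n$. The de Moivre–Laplace theorem gives $t-s\sim\sqrt{2s\log n}$. It also bounds each point probability above $t-\sqrt s/\log n$ by $O(n^{-1}\sqrt{\log n/s}\,\log\log n)$. Whp some count is at least $t$. The expected number of pairs in which such a count is within $\sqrt s/\log n$ of another is $O((\log\log n)^2/\sqrt{\log n})$, which tends to zero.

Put $L=\sqrt s\log^{1/4}n$ and $\zeta=e^{-\sqrt{\log n}/10}$. By Bernstein's and Markov's inequalities, whp at most $\zeta n$ counts deviate from $s$ by more than $L/2$. Let $\Omega$ be the event that this and (B.1) hold in every mode.

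Let $\bar A$ be the hollow Gram matrix of $|\mathcal Y|$. Given slice $j$, its $j$th row sum is $\operatorname{Bin}((n-1)N(j),\rho)$. Hence whp
$$\max_j\sum_{j'}|A_{jj'}|\le\max_j\sum_{j'}\bar A_{jj'}\le4\Delta.\tag{B.2}$$

*Proof of Lemma 5.4.* The top eigenvalue $\lambda$ of the Gram matrix lies in $[N(o),N(o)+4\Delta]$. Set $R(j,j)=1/(\lambda-N(j))$ for $j\ne o$. The bounds on $R$ follow from (B.1) and $\Delta\ll\sqrt s$. The eigenvector equation gives $u=u(o)\mathbf 1_o+RAu$. The $\ell_1$ operator norm of $RA$ is at most $4\beta\log n=o(1)$. Thus $u(o)\ne0$, and (5.2) follows.

If $\gamma<(d-1)/2$, then $\Delta/n$ is a positive power of $n$. Bernstein's inequality gives $A_{jj'}=(1+o(1))\theta^2\Delta/n$ for all $j\ne j'$. Since $\|u-\mathbf 1_o\|_1=o(1)$,
$$u(j)=(1+o(1))\frac{\theta^2\Delta}{n(\lambda-N(j))}\qquad(j\ne o).$$
The remaining claims follow with $\epsilon=\theta^2\Delta/(n(\lambda-s))$. ∎

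*Proof of Lemma 5.5.* Fix an injective placement $\varphi$ of the pattern. Let $\xi'$ be the support tensor $\xi$ with the $m$ edge positions set to zero. Then $\xi'$ is independent of the entries at these positions, and has the law of $\xi$ conditioned on their vanishing.

Let $F_\varphi$ be the set of supports whose hubs agree with the images of the marked vertices. On $\Omega$, deleting $m$ entries changes no hub. Therefore
$$\mathbb P(\Omega,\ \varphi\text{ is a copy})\le\rho^m\,\mathbb P(\xi'\in F_\varphi)\le\frac{\rho^m}{(1-\rho)^m}\,\mathbb P(\xi\in F_\varphi).$$
Each support belongs to $F_\varphi$ for at most $n^v$ placements. The expected number of copies on $\Omega$ is thus at most $2n^v\rho^m$. Markov's inequality gives the first claim.

For the second claim, add two requirements to $F_\varphi$: at most $\zeta n$ counts in each mode deviate from $s$ by more than $3L/4$, and some unmarked vertex is placed at such an index. On $\Omega$, both hold for $\xi'$ whenever the copy has a non-ordinary unmarked vertex. Each support now admits at most $v\zeta n^v$ placements. So whp there are at most $\zeta n^\alpha\log n$ such copies, which is negligible compared with $n^\alpha$. ∎
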